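# Exact Answers to Altered Queries in Statistical Databases: The Price of Exact and Interval Protection

Claude

*Autonomous unpublished manuscript*

A database manager who cannot safely answer a SUM query may give the exact answer to a nearby query instead. We ask how near it can be when all $2^n$ SUM queries on $n$ records are to be served in this way. Scale the public range of the data to $[0,1]$. Require that no record be disclosed, and that each record can be moved by $\delta$ by some perturbation that preserves the answers and moves no record by more than 1. We show that the number of records that must be added to or removed from a query, in the worst case, is
$$\Theta\big(\log\log n+(\delta n)^{2/3}(\log\log n)^{1/3}\big),$$
uniformly for $0\le\delta\le1$. The lower bound rests on a resilience theorem for the Littlewood–Offord problem: if a sequence of vectors in $\mathbb R^k$ contains $m$ disjoint bases, then a random subset typically needs at least $(1-o(1))\log_{1+2/k}\log m$ changes to reach a prescribed sum. This holds uniformly in $k$ as $m\to\infty$ and is sharp for each fixed $k$. The case $k=1$ is due to Bandeira, Ferber, and Kwan.

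*Subject classifications:* statistical databases; query restriction; interval protection; covering radius; Littlewood–Offord problem.

## 1. Introduction

The manager of a statistical database (DBM) has to supply useful aggregates without revealing individual values. Query restriction does this by answering some queries exactly and refusing the others (Chin and Ozsoyoglu 1982, Gopal et al. 1998). Refusals are unavoidable. At most $\binom{n}{\lfloor n/2\rfloor}$ SUM queries on $n$ records can be answered without disclosing a value (Miller et al. 1991; see Griggs 1999 and Ahlswede and Aydinian 2011 for extensions), and this is a vanishing fraction of all such queries.

Nunez et al. (2007, Section 5.1) propose a third response. When a query is unsafe, the DBM offers the exact answer to an *altered* query with nearly the same support. Unlike random sample queries (Denning 1980), this tells the user precisely which sum has been reported. They illustrate the idea on four records, but do not study how close the altered query can be. In this paper we ask for a safe set of queries that comes close to *every* query. To our knowledge the question has not been considered before.

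The closest work is that of Bandeira et al. (2017) on the Littlewood–Offord problem. For $n$ nonzero numbers with random signs, they show that at least $(1-o(1))\log_3\log n$ signs must typically be changed to reach a given sum. They also show, by planting an additive basis among equal numbers, that this can be enough for most choices of signs. In our setting their lower bound applies to protection against exact disclosure. Their construction does not serve every query, and neither result addresses the length of the interval that protects a record. We find that this length changes the answer from doubly logarithmic to polynomial, and we determine the whole tradeoff up to a constant factor.

### 1.1. Exact versus Interval Protection

Let $N:=\{1,\dots,n\}$, and let the confidential vector be $a\in[0,1]^n$, where the range is public. A SUM query is a vector $q\in\{0,1\}^n$, with answer $q^Ta$. For a nonempty set $S$ of queries, the perturbations consistent with its answers form the space
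$$V(S):=\{d\in\mathbb R^n: q^Td=0\text{ for all }q\in S\}.$$
The *protection level* of record $i$ is
$$\rho_i(S):=\max\{d_i: d\in V(S),\ \|d\|_\infty\le1\}.$$
The set $S$ is *safe* if no canonical vector $e_i$ lies in its span, or equivalently if every $\rho_i(S)$ is positive. It is *$\delta$-safe* if it is safe and $\rho_i(S)\ge\delta$ for all $i$.

These levels measure the intervals that a user can compute by linear programming, as in Nunez et al. (2007, Section 3). Two databases in $[0,1]^n$ with the same answers differ by some $d\in V(S)$ with $\|d\|_\infty\le1$. Hence the interval for $a_i$ has length at most $\rho_i(S)$, whatever the data. If $a\in[\eta,1-\eta]^n$, then $a\pm\eta d$ is in range for each such $d$, so the length is at least $2\eta\rho_i(S)$.

The distance between two queries is the number of coordinates in which they differ. The *radius* of $S$ is the largest distance from a SUM query to its nearest member of $S$. We study
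$$t(n,\delta):=\min\{\text{radius of }S: S\subset\{0,1\}^n\text{ is }\delta\text{-safe}\}.$$
Singleton queries are unsafe and $\{0\}$ is 1-safe, so $1\le t(n,\delta)\le n$. Logarithms have base 2 unless written as $\ln$.

### 1.2. An Overview

Our main result is the following. Write
$$\Phi(n,\delta):=\log\log n+(\delta n)^{2/3}(\log\log n)^{1/3}.$$

**THEOREM 1.** *There are absolute constants $c,C>0$ such that, for all $n\ge4$ and $\delta\in[0,1]$,*
$$c\,\Phi(n,\delta)\le t(n,\delta)\le C\,\Phi(n,\delta).$$

The formula balances two costs. If the records are protected by $k$ independent directions of perturbation, then some query needs an alteration of order $\delta n/\sqrt k$. On the other hand, each direction imposes an equation on the altered query, and satisfying it exactly costs about $\log\log n$ records.

Section 2 constructs a device that satisfies one equation with few changes. Section 3 combines such devices to obtain interval protection. Section 4 shows that both costs are unavoidable and states the resilience theorem. Section 5 treats run time decisions and two variants of the model. Proofs are in the Appendix.

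## 2. Design Stage Phase I: Exact Protection

We specify answered queries by a matrix $D$ with $n$ columns and entries in $[-1,1]$, taking
$$S(D):=\{q\in\{0,1\}^n:Dq=0\}.$$
Each row of $D$ belongs to $V(S(D))$. Therefore
$$\rho_i(S(D))\ge\|De_i\|_\infty .\tag{1}$$
For exact protection it is enough to use a single row with no zero entry.

The idea is to reserve a few records whose weights can cancel the weight of the rest of the query. The difficulty is that the user decides which reserved records are already in the query. Thus the user decides, for each of them, whether a change adds or subtracts its weight.

Let $W\ge2$ be a power of two. Call integers $p_1,\dots,p_J\ge2$ *admissible moduli* for $W$ if their product is $W$ and
$$p_j\le2p_{j+1}\cdots p_J\qquad(1\le j\le J).\tag{2}$$
Put $W_0:=1$ and $W_j:=p_1\cdots p_j$. For an integer $\ell\ge1$, the *counter* with these parameters is the following list of weights.

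- Level $j$, for $1\le j\le J$, consists of two copies of the list $W_{j-1},2W_{j-1},\dots,(p_j/2)W_{j-1}$.
- The top level consists of $\ell$ weights $W$ and $J+\ell$ weights $-W$.

**ALGORITHM 1.** Given a subset of the counter and an integer $y$ with $|y|\le\ell W$, the algorithm alters the subset so that its weight is $y$.

*Initialization step:* Set $j=1$. Let $\Sigma$ denote the current weight of the subset in levels $1,\dots,J$.

*Iteration step:* Change at most one record in each copy of level $j$ so that $\Sigma\equiv y\pmod{W_j}$. Increase $j$ by one.

*Stopping rule:* When $j>J$, reset the top level so that it contributes $y-\Sigma$.

**PROPOSITION 1.** *The counter has $\sum_jp_j+J+2\ell$ weights, all nonzero integers in $[-W,W]$. Algorithm 1 always succeeds and changes at most $3J+2\ell$ records.*

For example, moduli $(4,2)$ with $\ell=1$ give the weights
$$(1,2;\ 1,2),\qquad(4;\ 4),\qquad(8,-8,-8,-8).$$
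Suppose that the subset is the whole first level and that $y=-5$. Removing the 1 from one copy and the 2 from the other gives $\Sigma=3$, which is already correct modulo 8. Adding one weight $-8$ finishes the alteration.

Every $W=2^w$ has *standard moduli*. Take $J=\lceil\log(w+1)\rceil$, let the last $J-1$ moduli be $\dots,256,16,4,2$, and let $p_1$ be the remaining factor. These satisfy (2), and (2) implies $p_j\le\sqrt{2W}$.

Now take the least $W\ge n$, with standard moduli and $\ell=1$. For large $n$ the counter fits inside the database. Give every other record weight 1, and divide all weights by $W$. The resulting row defines a safe set of radius at most $3J+2$, so
$$t(n,0)\le3\log\log n+O(1).$$
For instance, the moduli $(2^{16},2^8,16,4,2)$ use 65,821 records. For every $n$ between 65,821 and $2^{31}$, each SUM query is therefore within 17 records of a fixed safe set.

## 3. Design Stage Phase II: Interval Protection

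In Section 2 most entries of the row are about $1/n$, so the intervals are very short. To lengthen them we divide the records into $k$ groups and give group $j$ the column $\delta e_j$. Cancelling each group separately would cost about $\delta n$ changes in total. We save a factor $\sqrt k$ by letting each reserved record act on all groups at once.

For this we use a standard form of Kashin's representation (Kashin 1977, Lyubarskii and Vershynin 2010). A short proof is included.

**PROPOSITION 2.** *For every $k\ge1$ there are $f_1,\dots,f_{64k}\in\{-1,1\}^k$ such that every $y\in\mathbb R^k$ with $\|y\|_2\le16k$ equals $\sum_jc_jf_j$ for some $c_j\in[-1,1]$.*

Placing one counter along each $f_j$, and one along each $e_j$ to remove rounding errors, gives the next result.

**PROPOSITION 3.** *For every sufficiently large $b$ and every $\delta\in[0,1]$, there is a matrix with entries in $[-1,1]$, having $b$ base columns and at most $b^{3/4}$ helper columns, such that:*

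1. *every base column has $\ell_\infty$ norm at least $\max\{\delta,1/b\}$;*
2. *every helper column has $\ell_\infty$ norm at least $b^{-3}$;*
3. *every binary vector can be brought into the kernel by changing $O(\Phi(b,\delta))$ helper coordinates and no base coordinate.*

*The threshold for $b$ and the implied constant are absolute.*

The helpers are confidential records too, and their protection may be insufficient. We therefore treat them as the base records of a second, smaller matrix, and repeat. After eight rounds, either the last helpers are already protected, or they are so few that each can be paired with a further record. This gives the upper bound in Theorem 1.

## 4. Limits on Alteration

Fix a safe set $S$ of radius $t$. Form a matrix whose columns are a basis of $V(S)$, and denote its rows by $u_1,\dots,u_n$. These vectors are nonzero, and
$$\sum_iq_iu_i=0\quad\text{for every }q\in S.\tag{3}$$
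For $F\subset N$, let $r(F)$ be the rank of $\{u_i:i\in F\}$.

### 4.1. Protection Requires Rank

**PROPOSITION 4.** *(a) Every $d\in V(S)$ satisfies $\|d\|_1\le2t\|d\|_\infty$ and $\|d\|_1\le2\sqrt t\,\|d\|_2$.*

*(b) Every $F\subset N$ satisfies*
$$\sum_{i\in F}\rho_i(S)\le2\pi t\sqrt{r(F)}.\tag{4}$$

Part (a) is essentially the reconstruction argument of Dinur and Nissim (2003). Part (b) says that, if $S$ is $\delta$-safe, every set containing half of the records has rank at least $(\delta n/4\pi t)^2$. So the $u_i$ contain many disjoint independent sets of that size.

### 4.2. Rank Requires Alteration

For vectors $u_1,\dots,u_n$ and a target $x$ in a real vector space, let $R_x(q)$ be the distance from $q$ to the set
$$\Big\{q'\in\{0,1\}^n:\sum_iq_i'u_i=x\Big\}.$$
It is infinite if the set is empty.

**THEOREM 2.** *Let $q$ be uniformly distributed on $\{0,1\}^n$.*

*(a) For each $\epsilon\in(0,1)$ there is $m_0(\epsilon)$, independent of $k$ and $n$, with the following property. If $u_1,\dots,u_n$ contain $m\ge m_0$ disjoint linearly independent subsequences of length $k$, then for every $x$,*
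$$\Pr\Big\{R_x(q)\le(1-\epsilon)\frac{\log\log m}{\log(1+2/k)}\Big\}\le\epsilon^k .$$

*(b) For each fixed $k$, as $m\to\infty$, there are sequences in $\mathbb R^k$ containing $m$ disjoint bases for which, with probability $1-o(1)$,*
$$R_0(q)\le(1+o(1))\frac{\log\log m}{\log(1+2/k)}.$$

For $k=1$ these are, in substance, Theorems 1.8 and 1.7 of Bandeira et al. (2017). The hypothesis of disjoint bases comes from Halász (1977), who bounded the probability of hitting the target with no changes. Ferber et al. (2022) give such bounds with explicit dependence on the dimension.

We have
$$1/k\le\log(1+2/k)\le3/k,\tag{5}$$
so the threshold in (a) is of order $k\log\log m$. Its uniformity in $k$ is essential here, because we apply it with $k$ as large as a power of $n$. Combining it with (4) yields the lower bound in Theorem 1.

As in Bandeira et al., the proof separates a few large vectors from the rest. In high dimension there is no natural ordering by size, so we construct a suitable Euclidean norm for each scale.

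## 5. Run Time Stage and Related Models

### 5.1. Altering Queries as They Arrive

A DBM might hope to do better by choosing each alteration after seeing the query. The next result shows that this does not help, even against a user limited to $n$ queries.

**PROPOSITION 5.** *Suppose that the DBM must answer each arriving SUM query by a SUM query within distance $t<t(n,\delta)$. Then an adaptive user can force the answered set to violate $\delta$-safety within $n$ queries.*

### 5.2. Weighted Queries and Consistent Perturbation

Nunez et al. (2007) also mention altered queries that are not binary. Allowing fractional weights removes the iterated logarithms.

**PROPOSITION 6.** *If $S$ may be any subset of $[0,1]^n$, the least radius of a $\delta$-safe set is $\Theta(1+(\delta n)^{2/3})$. Every such set, binary or not, has radius at least $(\delta n)^{2/3}/6$.*

For example, with $n=10^9$, exact protection is possible with radius 17, whereas $\delta=0.1$ requires a radius above 35,000.

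The perturbation phase of Nunez et al. (2007, Section 4.4) seeks one consistent perturbation that moves every record. If the perturbed data are to stay in range, no record can move by more than 1. This requirement is more expensive than protecting the records one at a time.

**PROPOSITION 7.** *For $n\ge4$ and $\delta\in[0,1]$, the least radius of a set $S\subset\{0,1\}^n$ for which some $d\in V(S)$ has all coordinates nonzero and $\delta\le|d_i|\le1$ is $\Theta(\log\log n+\delta n)$.*

**Table 1** Order of the Least Radius, with $L=\log\log n$.

| Protection | Altered queries | Radius |
|---|---|---|
| Exact | SUM | $L$ |
| Level $\delta$ for each record | SUM | $L+(\delta n)^{2/3}L^{1/3}$ |
| Level $\delta$ for each record | Weights in $[0,1]$ | $1+(\delta n)^{2/3}$ |
| One perturbation moving all records by $\delta$ | SUM | $L+\delta n$ |

## 6. Conclusions and Further Work

We have determined, up to constant factors, how much SUM queries must be altered so that all of them can be answered under exact or interval protection. The constants in Section 3 are large, and that construction is meant to establish the order of growth.

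The results also show a limit of interval protection as a criterion. Our 1-safe sets have radius $t=o(n)$, and every record has the largest possible protection level. Yet, by Proposition 4(a), any database in $[0,1]^n$ with the same answers is within $\ell_1$ distance $2t$ of the true one. A user can therefore estimate almost all values accurately without being able to certify any of them. Long individual intervals do not by themselves give stochastic protection.

The leading constant remains open even for exact protection, where the bounds are $(1-o(1))\log_3\log n$ and $(3+o(1))\log\log n$. It would also be useful to treat altered queries that may only omit records, or that must be unions of prescribed categories.

## Appendix

### A. Proof of Results

Throughout, $g$ is a standard Gaussian vector and $\gamma$ is a standard Gaussian scalar.

**Proof of Proposition 1:** The number and size of the weights are immediate. At the start of iteration $j$ we have $\Sigma\equiv y\pmod{W_{j-1}}$. Changing at most one record in one copy of level $j$ alters $\Sigma$ by $\alpha W_{j-1}$. The available values of $\alpha$ are 0 and one of $\pm h$ for each $h=1,\dots,p_j/2$. These are $p_j/2+1$ distinct residues modulo $p_j$.

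Let $A$ and $B$ be the sets of residues available from the two copies. Since $|A|+|B|>p_j$, the sets $A$ and $z-B$ intersect for every residue $z$. Hence the iteration can be carried out.

By (2), the total weight of level $j$ is
$$W_{j-1}\frac{p_j}2\Big(\frac{p_j}2+1\Big)\le\frac{p_jW_j}2\le W.$$
So at the end $0\le\Sigma\le JW$, and $(y-\Sigma)/W$ is an integer between $-(J+\ell)$ and $\ell$. The top level can supply it. The number of changes is at most $2J+(J+2\ell)$. ■

**Proof of Proposition 2:** By separation, it suffices that $\sum_j|f_j^Tx|\ge16k$ for every unit vector $x$. Choose the $f_j$ independently and uniformly. Since $E(f_j^Tx)^2=1$ and $E(f_j^Tx)^4\le3$, Hölder's inequality gives $E|f_j^Tx|\ge1/\sqrt3>1/2$.

Symmetrization and the contraction principle (Ledoux and Talagrand 1991), with independent random signs $\xi_j$, give
$$E\sup_{\|x\|_2=1}\sum_j\big(E|f_j^Tx|-|f_j^Tx|\big)\le2E\sup_{\|x\|_2=1}\sum_j\xi_j|f_j^Tx|\le2E\Big\|\sum_j\xi_jf_j\Big\|_2\le16k.$$
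For some choice, therefore, $\sum_j|f_j^Tx|\ge32k-16k$ for all unit $x$. ■

**Proof of Proposition 3:** Replace $\delta$ by the least power of two that is at least $\max\{\delta,1/b\}$. This changes $\Phi(b,\delta)$ by at most a constant factor. Set
$$\ell:=\lceil\log\log b\rceil,\qquad k:=\lceil(\delta b/\ell)^{2/3}\rceil .$$
For large $b$ we have $k\le b^{2/3}$. Also $\delta b\le\ell k^{3/2}$ and $k\ell=O(\Phi(b,\delta))$.

Let $P$ be the least number of the form $2^{2^j}$ with $P\ge b^{1/30}$, so that $P<b^{1/15}$. Use the moduli $P$, repeated 30 times, followed by $P^{1/2},P^{1/4},\dots,2$. They are admissible, their number is $J=O(\ell)$, and their product $W=P^{31}/2$ lies in $[b,b^3]$. In particular $\delta$ is a multiple of $1/W$, and $W\ge64k$ for large $b$. The counter with these moduli and parameter $\ell$ has $O(\ell b^{1/15})$ weights.

The matrix has $k$ rows. Divide the base records into $k$ groups of size at most $2b/k$, and give group $j$ the column $\delta e_j$. For each of the $65k$ vectors $f$ in the list $f_1,\dots,f_{64k},e_1,\dots,e_k$, take a copy of the counter, and give its record of weight $w$ the column $(w/W)f$. The number of helpers is $O(\ell b^{11/15})\le b^{3/4}$. Properties 1 and 2 hold by construction.

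By Proposition 1, $O(\ell)$ changes make the counter along $f$ contribute $cf$, for any prescribed multiple $c$ of $1/W$ with $|c|\le\ell$. The base coordinates of a binary vector contribute some $y\in\delta\mathbb Z^k$ with
$$\|y\|_2\le2\delta b/\sqrt k\le2\ell k.$$
Proposition 2 gives $-y=\sum_jc_jf_j$ with $|c_j|\le\ell$. Round each $c_j$ toward zero to a multiple $c_j'$ of $1/W$, and set the counter along $f_j$ to $c_j'$.

The entries of $y+\sum_jc_j'f_j$ are multiples of $1/W$, of absolute value at most $64k/W\le1$. The counters along $e_1,\dots,e_k$ cancel them exactly. The total number of changes is $O(k\ell)$. ■

**Proof of Proposition 4:** (a) Let $q$ indicate the positive entries of $d$, and let $q'\in S$ be within distance $t$ of $q$. Then
$$\sum_{d_i>0}d_i=(q-q')^Td\le\min\{t\|d\|_\infty,\sqrt t\,\|d\|_2\}.$$
Add the same inequality for $-d$.

(b) We use the theorem of Kiefer and Wolfowitz (1960). If a compact set $X$ spans $\mathbb R^r$, there is a finitely supported probability measure $\mu$ on $X$ such that $M=\sum_x\mu(x)xx^T$ is invertible and $x^TM^{-1}x\le r$ on $X$. By the Cauchy–Schwarz inequality, every linear functional $\varphi$ then satisfies
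$$\max_{x\in X}\varphi(x)^2\le r\sum_x\mu(x)\varphi(x)^2.$$

Apply this to the restrictions to $F$ of the vectors $d\in V(S)$ with $\|d\|_\infty\le1$. They span a space of dimension $r(F)$. We obtain $d^1,\dots,d^s\in V(S)$ with $\|d^j\|_\infty\le1$, and probabilities $\mu_j$, such that the numbers $\sigma_i:=(\sum_j\mu_j(d^j_i)^2)^{1/2}$ satisfy
$$\sigma_i\le1\quad(i\in N),\qquad\rho_i(S)\le\sqrt{r(F)}\,\sigma_i\quad(i\in F).$$
The random vector $Z:=\sum_j\sqrt{\mu_j}\,g_jd^j$ lies in $V(S)$, and $Z_i$ is Gaussian with standard deviation $\sigma_i$. By (a),
$$\sqrt{2/\pi}\sum_{i\in N}\sigma_i=E\|Z\|_1\le2\sqrt t\Big(\sum_{i\in N}\sigma_i^2\Big)^{1/2}\le2\sqrt t\Big(\sum_{i\in N}\sigma_i\Big)^{1/2}.$$
Thus $\sum_{i\in N}\sigma_i\le2\pi t$, and (4) follows. ■

The proof of Theorem 2 needs two lemmas. The normalization in the first is familiar from robust estimation of scatter (Maronna 1976).

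**LEMMA 1.** *Suppose that $u_1,\dots,u_n\in\mathbb R^k$ contain $m$ disjoint bases, and let $0<h<m$. There is an invertible matrix $A$ such that the vectors $v_i:=Au_i$ satisfy*
$$\sum_i\frac{v_iv_i^T}{1+\|v_i\|_2^2}=hI.\tag{6}$$

**Proof:** Consider, on invertible matrices,
$$\Psi(A):=\sum_i\ln(1+\|Au_i\|_2^2)-h\ln\det(AA^T).$$
Let $B$ be a matrix whose columns are one of the bases. Choose $\beta\in(0,1]$ with $BB^T\succeq\beta I$. Hadamard's inequality gives
$$\prod_{u_i\text{ in }B}(1+\|Au_i\|_2^2)\ge\det(I+B^TA^TAB)=\det(I+ABB^TA^T)\ge\beta^k\det(I+AA^T).$$
Hence, if $s_1,\dots,s_k$ are the eigenvalues of $AA^T$,
$$\Psi(A)\ge\text{const}+\sum_j\big(m\ln(1+s_j)-h\ln s_j\big).$$
Each summand is nonnegative and tends to infinity as $s_j\to0$ or $s_j\to\infty$. So $\Psi$ has a minimizer $A$. For every matrix $M$, the derivative of $\Psi((I+zM)A)$ at $z=0$ vanishes, which is (6). ■

**LEMMA 2.** *Under the same hypothesis, let $2\le h<m$. There is $H\subset N$ with $|H|\le2hk$ such that the following holds for every $x$ and every $\tau\ge1$. The probability that a uniform $q$ can be turned into a solution of $\sum_iq_i'u_i=x$ by at most $\tau k$ changes, all outside $H$, is at most*
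$$\Big(40\,\tau\sqrt{\log(2h)/h}\Big)^k .$$

**Proof:** We use two classical inequalities.

- The geometric Brascamp–Lieb inequality (Ball 1989), in Gaussian form. If unit vectors $\omega_i$ and numbers $\alpha_i>0$ satisfy $\sum_i\alpha_i\omega_i\omega_i^T=I$, then for nonnegative measurable functions $\varphi_i$,
$$E\prod_i\varphi_i(\omega_i^Tg)^{\alpha_i}\le\prod_i\big(E\varphi_i(\gamma)\big)^{\alpha_i}.$$
Its application to characteristic functions follows Ball and Rudelson and Vershynin (2015).
- Urysohn's inequality (see Artstein-Avidan et al. 2015). For a convex body $K\subset\mathbb R^k$ and the Euclidean unit ball $\mathbb B$,
$$(\operatorname{vol}K/\operatorname{vol}\mathbb B)^{1/k}\le E\sup_{y\in K}y^Tg\,\big/\,E\|g\|_2 .$$

Discard zero vectors, and apply the matrix of Lemma 1 to the $u_i$ and to $x$. Put $b_i:=\|v_i\|_2$ and $H:=\{i:b_i>1\}$. The trace of (6) is $\sum_ib_i^2/(1+b_i^2)=hk$. Therefore
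$$|H|\le2hk,\qquad\sum_{i\notin H}b_i^2\le2hk.\tag{7}$$

*Density of the smoothed sum.* Let $X:=\sum_iq_iv_i$, and let $G$ be an independent standard Gaussian vector. By Fourier inversion, the density of $X+G$ is everywhere at most
$$(2\pi)^{-k/2}E\prod_i|\cos(v_i^Tg/2)|.$$
Apply the Brascamp–Lieb inequality with
$$\omega_i=v_i/b_i,\qquad\alpha_i=\frac{b_i^2}{h(1+b_i^2)},\qquad\varphi_i(s)=|\cos(b_is/2)|^{1/\alpha_i}.$$
Its hypothesis is (6), and $\sum_i\alpha_i=k$.

The function $\varphi_i$ has period $2\pi/b_i$. Since $\cos z\le e^{-z^2/2}$ for $|z|\le\pi/2$, its integral over one period is at most $\sqrt{8\pi/(h(1+b_i^2))}$. The Gaussian density is unimodal, so its sum over any arithmetic progression of step $2\pi/b_i$ is at most $1/\sqrt{2\pi}+b_i/(2\pi)$. Consequently
$$E\varphi_i(\gamma)\le\frac{2+b_i\sqrt{2/\pi}}{\sqrt{h(1+b_i^2)}}\le\frac3{\sqrt h}.$$
The density of $X+G$ is thus at most $(3/\sqrt{2\pi h})^k$.

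*Volume of the reachable set.* Let $Y$ be the convex hull of the sums $\sum_{i\notin H}z_iv_i$, where the $z_i\in\{0,\pm1\}$ have at most $\tau k$ nonzero terms. The event in the lemma implies $X\in x+Y$. Put $p:=\log(2h)\ge2$. Hölder's inequality, Jensen's inequality, (7), and the bound $E|\gamma|^p\le p^{p/2}$ give
$$E\sup_{y\in Y}y^Tg\le(\tau k)^{1-1/p}\Big(p^{p/2}\sum_{i\notin H}b_i^p\Big)^{1/p}\le\tau k\sqrt p\,(2h)^{1/p}=2\tau k\sqrt p .$$
For $K:=Y+\sqrt{2k}\,\mathbb B$, the corresponding expectation is at most $3\tau k\sqrt p$. Since $E\|g\|_2\ge\sqrt{2k/\pi}$ and $(\operatorname{vol}\mathbb B)^{1/k}\le\sqrt{2\pi e/k}$, Urysohn's inequality yields
$$(\operatorname{vol}K)^{1/k}\le3\pi\sqrt e\,\tau\sqrt p.$$
Finally, $\Pr\{\|G\|_2\le\sqrt{2k}\}\ge1/2$. Hence
$$\Pr\{X\in x+Y\}\le2\Pr\{X+G\in x+K\}\le2\Big(9\sqrt{\pi e/2}\;\tau\sqrt{p/h}\Big)^k .$$
This proves the lemma, because $9\sqrt{\pi e/2}<20$. ■

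**Proof of Theorem 2:** (a) A generic linear map to $\mathbb R^k$ takes the $m$ independent subsequences to bases and cannot increase $R_x$. So assume that the vectors lie in $\mathbb R^k$. Set
$$\eta:=\epsilon/4,\quad\theta:=1-\eta,\quad\beta:=\theta^2k/2,\quad\lambda:=\log m,\quad y_j:=\theta^j\lambda,\quad h_j:=2^{y_j}.$$
Let $J$ be the last index with $y_J\ge\lambda^\eta$. Then $J\le(\ln\lambda)/\eta$. For large $m$ we have $J\ge1$ and $2\le h_j<m$ for $1\le j\le J$.

Let $H_j$ be the set given by Lemma 2 for $h_j$. Define the *cost* of record $i$ as $\min\{y_j:i\in H_j\}$, or as infinity if $i$ lies in no $H_j$. The cost of a set is the sum of the costs of its records. For $T\subset N$, let $T_j$ consist of its records of cost at most $y_j$. Thus $T\setminus T_j$ avoids $H_j$. Put
$$t:=(1-\epsilon)\frac{\log\lambda}{\log(1+2/k)}.$$

*We claim that, for large $m$, every $T$ with $|T|\le t$ has some $j\in\{1,\dots,J\}$ with*
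$$\operatorname{cost}(T_j)\le\beta y_{j-1}.\tag{8}$$
Suppose not. List the finite costs in $T$ as $c_1\le\dots\le c_s$, with partial sums $\sigma_0=0,\sigma_1,\dots,\sigma_s$. If $c_{r+1}=y_j$ with $j<J$, then $T_{j+1}$ lies among the first $r$ records, so $\sigma_r>\beta y_j=\beta c_{r+1}$. Otherwise $c_{r+1}=y_J$. In both cases $c_{r+1}\le y_J+\sigma_r/\beta$, and therefore
$$\sigma_{r+1}+\beta y_J\le(1+1/\beta)(\sigma_r+\beta y_J).$$
The failure of (8) at $j=1$ gives $\sigma_s>\beta\lambda$. Hence
$$(1+1/\beta)^s>\lambda/y_J>\theta\lambda^\theta.$$
By Bernoulli's inequality, $\log(1+1/\beta)\le\theta^{-2}\log(1+2/k)$. It follows that
$$s\log(1+2/k)>\theta^3\log\lambda-1\ge(1-\epsilon)\log\lambda$$
once $\log\lambda\ge4/\epsilon$. This contradicts $s\le t$ and proves the claim.

Next we count the possible sets $T_j$ in (8). Summing over all sets $U$ of finite cost,
$$\sum_U2^{-\operatorname{cost}(U)}\le\exp\Big(\sum_{j=1}^J|H_j|/h_j\Big)\le e^{2Jk}.$$
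Since $\beta y_{j-1}=\theta ky_j/2$, at most $e^{2Jk}h_j^{\theta k/2}$ sets have cost at most $\beta y_{j-1}$.

Suppose that $R_x(q)\le t$. By the claim, there are an index $j$ and one of these sets $U$ such that, after the coordinates in $U$ are changed, at most $t$ further changes outside $H_j$ reach the target. For fixed $U$, the changed query is still uniform. Also $t\le k\log\lambda$ by (5). Lemma 2 with $\tau=\log\lambda$ and a union bound give
$$\Pr\{R_x(q)\le t\}\le\sum_{j=1}^J\Big(40e^{2J}(\log\lambda)\sqrt{\lambda+1}\;h_j^{-\eta/2}\Big)^k\le\Big(40Je^{2J}(\log\lambda)\sqrt{\lambda+1}\;2^{-\eta\lambda^\eta/2}\Big)^k .$$
The last base does not depend on $k$ or $n$. It tends to zero as $m\to\infty$, because $e^{2J}\le\lambda^{2/\eta}$.

(b) Constants in this part may depend on $k$. Let
$$\nu:=\frac k{k+2},\qquad J:=\Big\lceil\frac{\log\log m}{\log(1+2/k)}\Big\rceil,\qquad p_j:=\lceil m^{\nu^j/k}\rceil,\qquad W_j:=p_1\cdots p_j,$$
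with $W_0:=1$. Note that $m^{\nu^J}\le2$. Level 0 consists of $m$ copies of each of $\pm e_1,\dots,\pm e_k$, and it supplies the disjoint bases. For $1\le j\le J$, level $j$ consists of $\lceil2\log m\rceil$ copies of each vector $W_{j-1}v$, where $v\in\mathbb Z^k$ and $0<\|v\|_\infty\le p_j$.

Each level has $O(m)$ distinct vectors. So, with probability $1-O(J/m)$, the query omits at least one copy of each of them.

For $0\le j\le J$, the squared norms in level $j$ sum to $O(m^{\nu^j}W_j^2\log m)$. This is $O(W_J^2\log m)$, since
$$W_J/W_j\ge m^{(\nu^{j+1}+\dots+\nu^J)/k}=m^{(\nu^j-\nu^J)/2}.$$
The levels are symmetric under negation, so their random sum has mean zero. By Chebyshev's inequality, its norm is at most $W_J\log m$ with probability $1-o(1)$.

Suppose that both events occur. For $j=1,\dots,J$ in turn, add at most one omitted record of level $j$ to make all coordinates of the sum divisible by $W_j$. The sum is then $W_Jy$, with $y\in\mathbb Z^k$ and $\|y\|_\infty\le\log m+J$.

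To finish, include in the sequence one counter along each vector $W_Je_i$, with standard moduli, $\ell=1$, and $W$ the least power of two that is at least $\log m+J$. Whatever their initial state, these counters cancel the sum with $O(\log\log\log m)$ changes. The total is $J+O(\log\log\log m)$. ■

**Proof of Theorem 1:** Since $1\le t(n,\delta)\le n$, we may assume that $n$ exceeds an absolute constant.

*Upper bound.* Let $n_0:=n$ and $n_j:=\lfloor n_{j-1}^{3/4}\rfloor$. For $j=1,\dots,8$, take the matrix of Proposition 3 with $b=n_{j-1}$. Reserve disjoint sets of records $N_1,\dots,N_8$, where $N_j$ has one record for each helper column of matrix $j$. Thus $|N_j|\le n_j$. If $\delta>n^{-1/2}$, reserve a further set $N_9$ with $|N_9|=|N_8|$. Let $N_0$ contain the remaining records.

Assign the base columns of matrix $j$ to $N_{j-1}$, deleting any unused ones. Property 3 survives this deletion, because base coordinates are never changed. Assign the helper columns to $N_j$, and put zeros elsewhere. Stack the eight matrices. If $N_9$ is present, match it with $N_8$ and add a row $e_i-e_{i'}$ for each matched pair. Call the result $D$.

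By (1), the records in $N_0,\dots,N_7$ have positive protection level at least $\delta$. Since $(3/4)^7<1/6$, the records in $N_8$ have level at least $n_7^{-3}\ge n^{-1/2}$. This suffices when $\delta\le n^{-1/2}$. Otherwise the last rows give level 1 to $N_8\cup N_9$. Hence $S(D)$ is $\delta$-safe.

Given a query, satisfy the equations of matrices $1,\dots,8$ in that order. Step $j$ changes only records in $N_j$, on which all earlier matrices vanish. These steps cost $O(\Phi(n,\delta))$ changes. If $N_9$ is present, finish by making each of its records agree with its partner. This costs at most $n_8\le n^{1/3}\le(\delta n)^{2/3}$ changes.

*Lower bound.* Let $S$ be $\delta$-safe with radius $t$, and write $L:=\log\log n$. Set
$$\kappa:=\max\Big\{1,\Big\lceil\Big(\frac{\delta n}{4\pi t}\Big)^2\Big\rceil\Big\},\qquad k:=\min\{\kappa,\lfloor n^{3/4}\rfloor\}.$$
By (4), and because every $u_i$ is nonzero, each set of at least $n/2$ records has rank at least $k$. We can therefore remove independent sets of size $k$ for as long as half of the records remain. This produces $m\ge n/(2k)\ge n^{1/4}/2$ disjoint independent sets.

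By (3), $R_0(q)\le t$ for every $q$. Theorem 2(a) with $\epsilon=1/2$, together with (5), gives
$$t\ge\frac k6\log\log m\ge\frac{kL}7$$
for large $n$. In particular $t\ge L/7$. If $k=\kappa$, we obtain $t^3\ge(\delta n)^2L/(112\pi^2)$. Otherwise $t\ge\lfloor n^{3/4}\rfloor L/7$, which exceeds $n^{2/3}L^{1/3}$ for large $n$. In both cases $t\ge c\,\Phi(n,\delta)$. ■

**Proof of Proposition 5:** Suppose that the queries answered so far are $\delta$-safe. Let $S$ contain all SUM queries in their span. It has the same consistent perturbations, so it is $\delta$-safe and its radius exceeds $t$. The user asks a query at distance greater than $t$ from $S$. Any permitted answer increases the dimension of the span. After $n$ such queries the span would be $\mathbb R^n$, which is unsafe. ■

**Proof of Proposition 6:** The proof of Proposition 4 used only that $|q_i-q_i'|\le1$, so it remains valid. Let $k:=\dim V(S)$, and let $K$ be the convex hull of the vectors $\pm u_i$. For each binary $q$ and a nearest $q'\in S$,
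$$\sum_iq_iu_i=\sum_i(q_i-q_i')u_i\in tK.$$
Thus the zonotope $\sum_i[0,u_i]$ is contained in $tK$. Its volume is $\sum_B|\det B|$, where $B$ runs over the bases among the $u_i$ (Shephard 1974).

By Carathéodory's theorem applied to its facets, $K$ is covered by the cross-polytopes $\operatorname{conv}\{\pm u_i:u_i\text{ in }B\}$. These have volumes $2^k|\det B|/k!$. Hence $k!\le(2t)^k$, and so $k\le2et$. Now (4) gives
$$\delta n\le2\pi\sqrt{2e}\,t^{3/2}\le(6t)^{3/2}.$$
Also $t\ge1$, because singleton queries are unsafe.

For the upper bound, assume $\delta\ge1/n$ and take $k=\lceil(\delta n)^{2/3}\rceil$. If $128k>n$, use $S=\{0\}$. Otherwise give $128k$ records the columns $\pm f_j$ of Proposition 2. Divide the others evenly into $k$ groups, with columns $\delta e_1,\dots,\delta e_k$. Let $S$ be the intersection of the kernel with $[0,1]^n$. It is $\delta$-safe as in (1).

In any query the groups contribute a vector $y$ with $\|y\|_2\le2\delta n/\sqrt k\le2k$. Write $-y=\sum_jc_jf_j$ with $|c_j|\le1$. Give the record with column $\pm f_j$ the weight $\max\{\pm c_j,0\}$. This changes at most $128k$ coordinates. ■

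**Proof of Proposition 7:** Such a set is safe, so its radius $t$ is $\Omega(\log\log n)$ by Theorem 1. Proposition 4(a) also gives $\delta n\le\|d\|_1\le2t$.

For the upper bound, $S=\{0\}$ suffices if $\delta>1/8$ or $n$ is bounded. Otherwise let $W$ be the largest power of two not exceeding $\min\{n,1/\delta\}$, and put $\ell:=\lceil n/W\rceil\le2\delta n+3$. The counter with standard moduli has at most $n/2+o(n)$ records. Give all other records weight 1, and let $d$ be the vector of weights divided by $W$. Then $\delta\le1/W\le|d_i|\le1$. By Proposition 1, the set $S(d^T)$ has radius at most $3J+2\ell=O(\log\log n+\delta n)$. ■
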